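# Which Models Are Calibrated by Optimizing a Proper Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

Błasiok, Gopalan, Hu and Nakkiran showed that a predictor is nearly calibrated exactly when post-processing cannot lower its proper loss by much. That condition concerns one predictor on one distribution. We ask which model families and regularizers guarantee it on every distribution. For unregularized families, closure under post-processing turns out to be necessary as well as sufficient. Two classes require closure under monotone maps, and three or more require closure under all maps.

This difference has strong consequences for neural networks. With at least three classes, every standard architecture, however large, has a distribution on which its cross-entropy minimizers are miscalibrated by an absolute constant. For ReLU networks of depth $L$ and width $w$, every regularizer that leaves a fixed two-point problem affordable has worst-case error at least of order $1/(L\log w)$. This is tight up to the logarithm. With two classes, one hidden layer suffices. Finally, we show that a family which always yields confidence calibration and multiaccuracy also yields full multicalibration on all intersections of the groups.

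## 1 Introduction

A probabilistic classifier is calibrated if, among the inputs that receive the prediction $v$, the label is distributed as $v$. Classifiers are usually trained by minimizing a proper loss over a model family, possibly with a regularizer. Nothing in this objective asks for calibration, and the family rarely contains the true conditional probabilities. Still, some families deliver calibration automatically. Isotonic regression and decision trees do, while logistic regression does not.

**What is known.** Błasiok et al. (2023) proved that the smooth calibration error of a binary predictor is quadratically related to the loss reduction available from Lipschitz post-processing. They deduced a sufficient condition on the learner: the family is closed under post-processing, and the regularizer grows slowly under it. They also suggested, as a heuristic, that depth is what allows neural networks to meet this condition. Błasiok et al. (2024) showed that for each distribution, the optimal ReLU network of size $n$ is nearly multicalibrated for all but boundedly many "unlucky" sizes $n$.

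These are sufficient conditions. They leave open whether closure is needed, whether one large architecture could be lucky for all distributions, and whether width can replace depth. We study the following question: **which model families and regularizers make loss minimizers calibrated on every distribution, and how deep must such models be?**

### 1.1 Our Contributions

**Closure is necessary.** On a finite domain, a closed family always has calibrated minimizers exactly when it is closed under monotone post-processing (two classes) or under all post-processing (three or more classes); see Claim 2.1. For the binary squared loss, Theorem 2.3 gives a polynomial equivalence between approximate closure and approximate calibration, on any domain.

**Depth is necessary.** Our main result, Theorem 2.5, concerns continuous predictors with at least three classes. Without regularization, the worst-case calibration error of an architecture is at least an absolute constant, whatever its size. With an arbitrary regularizer, it is at least of order $1/\log N$, where $N$ is the number of times that a member of the family can oscillate along a path. This rate is optimal. For polynomial-width ReLU networks and a fixed number of classes, the depth needed for error $\varepsilon$ is therefore $\tilde\Theta(1/\varepsilon)$. At constant depth, the width must be exponential in $1/\varepsilon$.

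**Weak guarantees imply strong ones.** For a single predictor, confidence calibration is much weaker than calibration of the whole probability vector, and multiaccuracy is much weaker than multicalibration. Theorem 2.7 shows that a family which guarantees the two weak properties on every distribution also guarantees the strong ones.

**Implications.** With three classes, every network size is unlucky for some distribution, so scale alone cannot give a distribution-free explanation of calibration. An explanation through regularization, explicit or implicit, requires depth. This proves a form of the depth heuristic of Błasiok et al. (2023). The third class is essential, since one hidden layer is enough for two (Proposition B.2).

**Organization.** Section 2 states the results. Section 3 treats the squared loss. Section 4 develops the main tool for the cross-entropy loss and proves Theorem 2.7. Section 5 proves the lower bounds. Related work is in Appendix A, and the upper bounds are in Appendix B.

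## 2 Overview

Labels lie in $[k]$, $\Delta$ is the probability simplex in $\mathbb R^k$, and $e_y$ is its $y$-th vertex. A predictor $f:\mathcal X\to\Delta$ is *perfectly calibrated* if $\mathbb E[e_y\mid f(x)]=f(x)$. All distributions $\mathcal D$ have finite support, which only strengthens the lower bounds. We write $\mathcal D=(\mu,p)$ when $x\sim\mu$ and $y\sim p(x)$.

A *learner* is a family $\mathcal C$ of predictors with a penalty $\Omega:\mathcal C\to[0,\infty)$, both independent of $\mathcal D$. Let $\mathcal L_{\mathcal D}$ be the expected loss. We call $f\in\mathcal C$ *$\xi$-optimal* if $\mathcal L_{\mathcal D}(f)+\Omega(f)$ is within $\xi$ of its infimum.

We begin with the exact case, which already shows why the number of classes matters.

**Claim 2.1.** *Let $\mathcal X$ be finite, let $\mathcal C\subseteq\Delta^{\mathcal X}$ be closed and nonempty, and let $\Omega=0$. For any continuous, real-valued, strictly proper loss, the following are equivalent.*

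1. *On every distribution, some minimizer is perfectly calibrated.*
2. *On every distribution, every minimizer is perfectly calibrated.*
3. *$\kappa\circ f\in\mathcal C$ for all $f\in\mathcal C$ and all $\kappa:\Delta\to\Delta$, where $\kappa$ is required to be nondecreasing if $k=2$.*

*Proof.* Clearly (2) implies (1).

Assume (1), and let $f\in\mathcal C$ take $n$ distinct values. For a tuple $u$ of $n$ distinct points of $\Delta$, let $f_u$ be $f$ with its values relabelled by $u$. The set of tuples with $f_u\in\mathcal C$ is closed among such tuples. We show that it is also open.

Suppose $f_u\in\mathcal C$ and $u'$ is close to $u$. Let $g$ be a calibrated minimizer for uniform inputs and ground truth $f_{u'}$. By compactness and strict properness, $g$ is close to $f_u$. So $g$ separates any two inputs that $f$ separates, and $g=\mathbb E[f_{u'}\mid g]=f_{u'}$. Hence $f_{u'}\in\mathcal C$.

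The set therefore contains a whole connected component of the space of tuples. For $k=2$, a component consists of the tuples in a given order. For $k\ge3$, the space is connected. Taking limits gives (3).

Assume (3). Suppose that a minimizer takes a value $v$, with positive probability, on which the label distribution is $\bar v\ne v$. For small $s>0$ we may relabel $v$ as $u=(1-s)v+s\bar v$. Write $\ell(p,q)$ for the expected loss of the prediction $q$ when $y\sim p$. Strict properness at $u$ gives
$$(1-s)[\ell(v,u)-\ell(v,v)]+s[\ell(\bar v,u)-\ell(\bar v,v)]<0 .$$
The first bracket is nonnegative, so the second is negative. The relabelling thus lowers the loss, a contradiction. This proves (2). ∎

This argument says nothing about approximate calibration on large domains. To study that case we use tests. A *test* is a map $a:\mathcal X\times\Delta\to[-1,1]^k$ with $\|a(x,v)-a(x,v')\|_\infty\le\|v-v'\|_1$. Its correlation with the residual of $f$ is
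$$\mathsf{corr}_{\mathcal D}(f;a)=\mathbb E\langle e_y-f(x),\,a(x,f(x))\rangle .$$

**Definition 2.2 (Worst-case error).** The error of a learner on a set $A$ of tests is
$$\mathsf{err}(A)=\sup_{\mathcal D}\ \sup_{a\in A}\ \lim_{\xi\downarrow0}\ \inf\{\mathsf{corr}_{\mathcal D}(f;a): f\text{ is }\xi\text{-optimal}\}.$$

Ties are broken in the learner's favor. Thus $\mathsf{err}(A)>c$ implies that on some distribution, *every* sufficiently good minimizer fails one fixed test by more than $c$. In the other direction, for all $\mathcal D$, $a\in A$ and $\xi>0$, some $\xi$-optimal predictor has correlation at most $\mathsf{err}(A)+\xi$.

**Squared loss.** Here $y\in\{0,1\}$ and $f:\mathcal X\to[0,1]$. The tests are the set $H$ of 1-Lipschitz maps $\eta:[0,1]\to[-1,1]$, with correlation $\mathbb E[(y-f(x))\eta(f(x))]$. The supremum over $H$ is the smooth calibration error $\mathsf{smCE}_{\mathcal D}(f)$ (Kakade and Foster, 2008).

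Following Błasiok et al. (2023), let $K$ consist of the maps $\kappa:[0,1]\to[0,1]$ for which $\kappa(v)-v$ is 1-Lipschitz. These are the nondecreasing 2-Lipschitz maps. The *closure defect* of $\mathcal C$ is
$$\delta(\mathcal C)=\sup_{\mu}\ \sup_{f\in\mathcal C,\ \kappa\in K}\ \inf_{g\in\mathcal C}\|\kappa\circ f-g\|_{L^2(\mu)} .$$

**Theorem 2.3.** *Let $\Omega=0$ and $\varepsilon=\mathsf{err}(H)$. Then*
$$\delta(\mathcal C)\le4\sqrt{\varepsilon\ln(e/\varepsilon)},$$
*where the right side is $0$ for $\varepsilon=0$. Conversely, on every distribution, every $\xi$-optimal $f$ has $\mathsf{smCE}_{\mathcal D}(f)\le\sqrt{2\delta(\mathcal C)+\xi}$.*

**Cross-entropy loss.** In all remaining results the loss is $-\ln f(x)_y$, and predictors have positive entries. We use three sets of tests.

- The *classwise tests* $A_{\rm cw}$ are $\eta(v_i)e_i$ with $\eta\in H$ and $i\in\{1,2\}$. They measure the smooth calibration error of the coordinates $f_1$ and $f_2$, viewed as binary predictors.
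- The *confidence tests* $A_{\rm conf}$ are $(\eta(v_1),\dots,\eta(v_k))$, where $\eta\in H$ vanishes on $[0,1/2]$. Only the top class contributes, so their correlation is at most the usual confidence ECE (Guo et al., 2017).
- The *canonical tests* are all tests that do not depend on $x$. They include the two previous sets.

A learner has *free biases* if adding a constant vector to the logits preserves $\mathcal C$ and $\Omega$.

The lower bounds use only distributions supported on one path in input space. We parametrize the path by $\mathcal X=[0,1]$.

**Definition 2.4 (Swings).** A predictor *swings $n$ times* if there are inputs $x_1<x_1'<\dots<x_n<x_n'$ such that $f_2-f_1\ge1/8$ at each $x_j$ and $f_1-f_2\ge1/8$ at each $x_j'$.

**Theorem 2.5 (Main theorem).** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$, and consider a learner whose predictors are continuous and swing at most $N<\infty$ times. Suppose that some $f^0\in\mathcal C$ with $\Omega(f^0)\le\inf\Omega+c$ satisfies*
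$$(f^0_1,f^0_2)(0)=(\tfrac14,\tfrac12),\qquad (f^0_1,f^0_2)(1)=(\tfrac12,\tfrac14).$$
*Let $A=A_{\rm cw}$. If the learner has free biases, we may instead take $A=A_{\rm conf}$.*

1. *If $\Omega=0$, then $\mathsf{err}(A)\ge c$.*
2. *For every $\Omega$, $\ \mathsf{err}(A)\ge c/\ln(4N)$.*

Some hypothesis like the one on $f^0$ is needed, because the family of constant predictors is always calibrated. For a network with a trainable affine output layer, it holds whenever the features can distinguish the two endpoints and the regularization weight is small enough.

Part 1 applies to every such fixed continuous architecture built from arithmetic operations, $\max$, $\exp$ and $\log$, with the path a line segment. This includes softmax attention and layer normalization. Indeed, the real exponential field is o-minimal (Wilkie, 1996), so the number of sign changes of $f_1-f_2$ is bounded uniformly over the weights.

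For ReLU networks, a layer of width $w$ splits each affine piece along a segment into at most $w+1$ pieces, also in the presence of skip connections. The difference of two logits changes sign at most once per piece. So $N\le(w+1)^L$, and we obtain the following.

**Corollary 2.6.** *Under the hypotheses of Theorem 2.5, ReLU networks with $L\ge1$ hidden layers of width $w$ and any regularizer satisfy*
$$\mathsf{err}(A)\ge\frac{c}{3L\ln(w+1)} .$$

Proposition B.1 attains error $O(\varepsilon)$ on all canonical tests with depth $O(1/\varepsilon)$, width $\mathrm{poly}(1/\varepsilon)$ and $\ln N=O(1/\varepsilon)$, for every fixed $k$.

Our last result holds on any domain and for any $k\ge2$. Let $\phi=(\phi_1,\dots,\phi_m):\mathcal X\to[-1,1]^m$ be features, such as group indicators, and put $\phi_0=1$. The *multiaccuracy tests* $A_\phi$ are $\pm\phi_j(x)e_i$, for $0\le j\le m$ and $i\in[k]$ (Hébert-Johnson et al., 2018).

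**Theorem 2.7 (Collapse).** *For all $k,m$ and $\tau,\delta>0$, there is $\varepsilon>0$ with the following property. Suppose $\Omega=0$ and $\mathsf{err}(A_{\rm conf}\cup A_\phi)\le\varepsilon$. Then on every distribution, every $\varepsilon$-optimal $f$ whose entries on the support are at least $\tau$ satisfies*
$$\big|\mathbb E\langle e_y-f(x),\ \psi(f(x),\phi(x))\rangle\big|\le\delta$$
*for all 1-Lipschitz $\psi:\Delta\times[-1,1]^m\to[-1,1]^k$. In particular, if the error is zero, every minimizer satisfies $\mathbb E[e_y\mid f(x),\phi(x)]=f(x)$.*

The case $m=0$ says that with free biases, a guarantee of confidence calibration is a guarantee of canonical calibration.

## 3 Calibration and Closure for the Squared Loss

We use a member of the family as the ground truth, and then deform the ground truth gradually. Calibration of the minimizers forces the family to keep up.

*Proof of Theorem 2.3.* Fix $\mu$, $f\in\mathcal C$ and $\kappa\in K$. Norms are in $L^2(\mu)$. Put $\eta=\kappa-\mathrm{id}$. For $0\le s<1$, define
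$$\kappa_s=\mathrm{id}+s\eta,\qquad p_s=\kappa_s\circ f,\qquad V(s)=\inf_{g\in\mathcal C}\|p_s-g\|^2 .$$
The map $\kappa_s$ is strictly increasing. Let $a_s=\eta\circ\kappa_s^{-1}$ on its range, extended continuously by constants. A difference quotient $q\in[-1,1]$ of $\eta$ becomes $q/(1+sq)$ for $a_s$. So all difference quotients of $a_s$ lie in $[-1/(1-s),1]$, and $(1-s)a_s\in H$.

We have $p_{s+h}=p_s+h\,a_s(p_s)$ and $(p-g)(a_s(p)-a_s(g))\le(p-g)^2$. Hence every $g$ satisfies
$$\|p_{s+h}-g\|^2\le(1+2h)\|p_s-g\|^2+2h\,\mathbb E[(p_s-g)\,a_s(g)]+h^2 .$$
On the distribution $(\mu,p_s)$, the loss of $g$ equals $\|p_s-g\|^2$ plus a constant. Choose near-optimal $g$ as in Definition 2.2, for the test $(1-s)a_s$. This gives
$$V(s+h)\le(1+2h)V(s)+\frac{2h\varepsilon}{1-s}+h^2 .$$
Since $V(0)=0$, iterating and letting $h\to0$ yields $V(s)\le2e^2\varepsilon\ln\frac1{1-s}$. Also $\|\kappa\circ f-p_s\|\le1-s$. Taking $1-s=\sqrt\varepsilon$, or $s\to1$ if $\varepsilon=0$, we obtain
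$$\delta(\mathcal C)\le e\sqrt{\varepsilon\ln(1/\varepsilon)}+\sqrt\varepsilon\le4\sqrt{\varepsilon\ln(e/\varepsilon)} .$$

For the converse, the expected squared loss is 2-Lipschitz in $L^2(\mu)$. So a $\xi$-optimal $f$ has $\mathcal L_{\mathcal D}(f)-\inf_{\kappa\in K}\mathcal L_{\mathcal D}(\kappa\circ f)\le2\delta(\mathcal C)+\xi$. By Theorem 2.4 of Błasiok et al. (2023), the left side is at least $\mathsf{smCE}_{\mathcal D}(f)^2$. ∎

## 4 Generalization to Cross-entropy, Arbitrary Tests and Penalties

The *flow* of a test $a$ moves the logits with velocity $a$. In terms of probabilities, it is
$$\dot v_j=v_j\big(a_j(x,v)-\langle v,a(x,v)\rangle\big).$$
A *schedule from $A$* runs finitely many flows of tests in $A$, one after another. Its *length* is the total running time. We may also use positive multiples of tests, since running $Ca$ for time $t$ is the same as running $a$ for time $Ct$.

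We will use one identity several times. For positive $p,q\in\Delta$, let $d_j=p_j\ln(p_j/q_j)-p_j+q_j$. Then $d_j\ge0$ and $\sum_jd_j=\mathrm{KL}(p\|q)$. For any real numbers $\lambda_j$,
$$\sum_j\lambda_jp_j\ln\frac{p_j}{q_j}=\sum_j\lambda_jd_j+\sum_j(\lambda_j-1)(p_j-q_j).\tag{1}$$
We also use Pinsker's inequality, $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$.

For a fixed $\mu$, define
$$V(p)=\inf_{g\in\mathcal C}\big\{\mathbb E_\mu\mathrm{KL}(p\|g)+\Omega(g)\big\}.$$
The expression in braces is the objective on $(\mu,p)$, up to a term that does not depend on $g$.

**Lemma 4.1 (Transport).** *Let $\varepsilon\ge0$ and $\mathsf{err}(A)\le\varepsilon$. Let the positive predictors $p_t$, for $0\le t\le t_*$, follow a schedule from $A$. Suppose that $\omega\in\mathbb R$ satisfies*
$$\Omega(g)+\tfrac12\mathbb E_\mu\mathrm{KL}(p_t\|g)\ge\omega\qquad\text{for all }t\text{ and all }g\in\mathcal C.\tag{2}$$
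*Then $V(p_{t_*})-\omega\le e^{8t_*}\big(V(p_0)-\omega+\varepsilon\big)$. In particular, if $\Omega=0$ and $p_0\in\mathcal C$, then $V(p_{t_*})\le e^{8t_*}\varepsilon$.*

*Proof.* Fix $x$. Let $p'$ be the result of running the flow of $a$ from $p$ for a time $h\le1$. Then $p'_j=\lambda_jp_j$, where $\lambda_j\le e^{2h}$ and
$$\lambda_j=1+h\big(a_j(p)-\langle p,a(p)\rangle\big)+O(h^2),$$
with an absolute constant. In particular, $\mathrm{KL}(p'\|p)=O(h^2)$. By (1),
$$\mathrm{KL}(p'\|q)=\mathrm{KL}(p'\|p)+\sum_j\lambda_jp_j\ln\frac{p_j}{q_j}\le e^{2h}\,\mathrm{KL}(p\|q)+h\langle p-q,a(p)\rangle+O(h^2).$$
Moreover, $\langle p-q,a(p)-a(q)\rangle\le\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$. Averaging over $x$, we get for every $g$
$$\mathbb E\,\mathrm{KL}(p_{t+h}\|g)\le\big(1+4h+O(h^2)\big)\mathbb E\,\mathrm{KL}(p_t\|g)+h\,\mathsf{corr}_{(\mu,p_t)}(g;a)+O(h^2).$$
Put $W(t)=V(p_t)-\omega\ge0$. Choose a $\xi$-optimal $g$ for $(\mu,p_t)$ with correlation at most $\varepsilon+\xi$. By (2), $\mathbb E\,\mathrm{KL}(p_t\|g)\le2(W(t)+\xi)$. Adding $\Omega(g)$ to both sides above and letting $\xi\to0$ gives
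$$W(t+h)\le\big(1+8h+O(h^2)\big)W(t)+h\varepsilon+O(h^2).$$
Iterate this along each flow of the schedule, and let $h\to0$. ∎

Let $B_{i,\beta}$ be the map that adds $\beta$ to logit $i$. It is a flow of the constant test $\pm e_i$.

**Lemma 4.2.**

1. *A learner with free biases has zero error on the constant tests.*
2. *Let $\eta:[0,1]\to\mathbb R$ be Lipschitz and let $\tau>0$. There are $\beta\ge0$ and a positive multiple $a$ of a confidence test such that $a(B_{i,\beta}v)=\eta(v_i)e_i$ whenever $v_i\ge\tau$. Both $\beta$ and the multiple depend only on $\eta$ and $\tau$.*

*Proof.* For part 1, let $b$ be a constant test. Adding $hb$ to the logits changes the objective by $-h\,\mathsf{corr}(f;b)+O(h^2)$. Taking $h=\pm\sqrt\xi$ shows that a $\xi$-optimal $f$ has correlation $O(\sqrt\xi)$.

For part 2, let $\sigma$ be the sigmoid. Choose $\beta$ so that $B_{i,\beta}$ raises every $v_i\ge\tau$ to at least $3/4$. Define $\tilde\eta(u)=\eta(\sigma(\sigma^{-1}(u)-\beta))$ on $[3/4,1]$. Set $\tilde\eta=0$ on $[0,1/2]$, and interpolate linearly in between. This function is Lipschitz. The map $a(v)=(\tilde\eta(v_j))_j$ works, because after the shift every other class has probability below $1/2$. ∎

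So on trajectories with $v_i\ge\tau$, the flow of $\eta(v_i)e_i$ can be simulated by applying $B_{i,\beta}$, running the flow of $a$, and applying $B_{i,-\beta}$.

*Proof of Theorem 2.7.* Fix a class $i$, an integer $n\ge1$, and affine functions $b_j:\mathbb R^m\to\mathbb R$ for $j\ne i$. Put
$$R(v,\phi)=\sum_{j\ne i}e^{b_j(\phi)}\,v_j/v_i .$$
We first show that, for $\varepsilon\le1$,
$$\big|\mathbb E[(\mathbf 1\{y=i\}-f_i)\,R(f,\phi)^n]\big|=O(\varepsilon^{1/4}).\tag{3}$$
In this step, constants depend only on $k,m,\tau,n$ and the $b_j$.

Start from $f$, and add $b_j(\phi(x))$ to logit $j$ for each $j\ne i$. This is a schedule from $A_\phi$. Class $i$ now has probability $1/(1+R)$, which is at least some constant $\tau'>0$. Choose a Lipschitz $\eta$ with $\eta(u)=((1-u)/u)^n$ for $u\ge\tau'$. Run the flow of $\pm\eta(v_i)e_i$ for time $h\le1$, using Lemma 4.2. Then subtract the $b_j(\phi(x))$ again.

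The whole schedule has length $O(1)$. Its result $f^h$ is $f$ with $\pm hR^n+O(h^2)$ added to logit $i$. Therefore
$$\mathcal L_{\mathcal D}(f^h)=\mathcal L_{\mathcal D}(f)\mp h\,\mathbb E[(\mathbf 1\{y=i\}-f_i)R^n]+O(h^2).$$
By Lemma 4.1, some $g\in\mathcal C$ has $\mathbb E\,\mathrm{KL}(f^h\|g)=O(\varepsilon)$. The entries of $f^h$ are bounded below, and in general
$$\ln(p_y/q_y)=(d_y+p_y-q_y)/p_y\le\big(\mathrm{KL}(p\|q)+\|p-q\|_1\big)/p_y .$$
Hence $\mathcal L_{\mathcal D}(g)\le\mathcal L_{\mathcal D}(f^h)+O(\sqrt\varepsilon)$. On the other hand, $\mathcal L_{\mathcal D}(g)\ge\mathcal L_{\mathcal D}(f)-\varepsilon$. Taking $h=\varepsilon^{1/4}$ proves (3).

Next we show that the functions $R^n$ span a dense space. Replacing each $b_j$ by $b_j+\ln t_j$ makes $R^n$ a polynomial in the variables $t_j>0$. Its coefficients are linear combinations of its values. So the span contains every function
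$$e^{b(\phi)}\prod_{j\ne i}(v_j/v_i)^{n_j},$$
where $b$ is affine and the integers $n_j\ge0$ are not all zero. These functions are positive and closed under products, and they separate the points of the compact set $\{v\in\Delta:\min_jv_j\ge\tau\}\times[-1,1]^m$. By the Stone–Weierstrass theorem, their span is uniformly dense.

By the Arzelà–Ascoli theorem, a fixed finite subset of the span approximates every possible coordinate $\psi_i$ to within $\delta/(2k)$. Apply (3) to the finitely many functions involved, sum over $i$, and take $\varepsilon$ small. The last assertion of the theorem follows because $\mathcal D$ has finite support. ∎

## 5 Architectures, Regularization and Depth

We now prove Theorem 2.5. The idea is that a flow in the plane can fold a curve, while a flow on the line cannot. Folding multiplies the number of swings, and Lemma 4.1 forces the family to follow.

### 5.1 Folding Curves

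Let $\pi v=(v_1,v_2)$. This point lies in the open triangle $\mathcal T=\{v_1,v_2>0,\ v_1+v_2<1\}$. The two *targets* are $T=(\frac14,\frac12)$ and $T'=(\frac12,\frac14)$. Distances in $\mathcal T$ are Euclidean.

For $i\in\{1,2\}$, a *class-$i$ move* runs the flow of $\eta(v_i)e_i$ for a finite time, where $\eta$ is Lipschitz and vanishes at $\frac14$ and $\frac12$. On $\mathcal T$ it acts by
$$\dot v=\eta(v_i)\,v_i\,(e_i-v),$$
which does not involve $k$. Moves are invertible, and they fix both targets at all times. Class-2 moves preserve $\alpha_1=v_1/(1-v_2)$, and class-1 moves preserve $\alpha_2=v_2/(1-v_1)$. The pair $(\alpha_1,\alpha_2)$ is a homeomorphism from $\mathcal T$ to $(0,1)^2$.

Fix $\eta_*\in H$ with $\eta_*(z)=\frac14-z$ for $|z-\frac14|\le\frac1{20}$, and $\eta_*(z)=\frac12-z$ for $|z-\frac12|\le\frac1{20}$. Let $Q$ be the closed box about $T$ of half-width $s$ in the coordinates $(\alpha_1,\alpha_2)$. We choose $s<\frac14$ so that $Q$ lies within $\frac1{20}$ of $T$. We then fix $r\le\frac1{20}$ such that the closed $r$-disc about $T$ lies in the concentric box of half-width $s/2$.

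**Lemma 5.1 (Folding).** *For every $r'>0$ there are four finite sequences of moves with the following property. Take any continuous curve in $\mathcal T$ that starts within $r$ of $T$ and ends within $r$ of $T'$. Then it visits 32 points of $Q$, at increasing interior times, which one of the four sequences sends alternately to within $r'$ of $T$ and of $T'$.*

*Proof.* Call a tuple $(w^1,\dots,w^{32})\in\mathcal T^{32}$ *generic* if, for both $i=1$ and $i=2$, the numbers $w^1_i,\dots,w^{32}_i,\frac14,\frac12$ are distinct. We claim that moves can take any generic tuple to any other.

The generic tuples form the complement of finitely many hyperplanes in the convex set $\mathcal T^{32}$. At a generic tuple, a class-$i$ move with $\eta$ supported near $w^j_i$ displaces only $w^j$, in the direction $e_i-w^j$. These two directions are linearly independent. By the inverse function theorem, the orbit of a generic tuple contains a neighborhood of it. So each chamber of the hyperplane arrangement lies in a single orbit.

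Now take a tuple on exactly one hyperplane, say one whose equation involves $w^j_1$. A class-2 move with $\eta$ supported near $w^j_2$ displaces only $w^j$, and it changes $w^j_1$ at nonzero speed. It therefore crosses the hyperplane. So adjacent chambers lie in the same orbit. Any two chambers are joined by a chain of adjacent ones, which proves the claim.

The curve must leave $Q$. When it first meets the boundary, $\alpha_i=\alpha_i(T)\pm s$ for some $i$ and some sign. These are the four cases. By that time, the curve has met the levels
$$\alpha_i=\alpha_i(T)\pm s\Big(\frac12+\frac j{64}\Big),\qquad j=1,\dots,32,$$
in order. We choose the first point on each level.

Suppose $i=1$; the case $i=2$ is the same with the classes exchanged. The class-2 flow of $\eta_*$ preserves $\alpha_1$, and it drives $v_2$ to $T_2$ uniformly on $Q$. So the $j$-th chosen point converges, uniformly over curves, to a point $w^j$ that depends only on $j$ and on the case.

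The first coordinates of the $w^j$ are distinct, and they differ from $\frac14$ and $\frac12$. Small class-1 moves can therefore change their second coordinates independently, and make the tuple generic. By the claim, further moves send the points alternately into the open $r'$-discs about $T$ and $T'$. By continuity, the same moves work after running the initial flow for a sufficiently long fixed time. ∎

For the rest of the section, put $\varepsilon=\mathsf{err}(A)$. In the confidence case we add the constant tests to $A$. By Lemma 4.2, this leaves $\varepsilon$ unchanged.

**Implementing moves.** Apply a fixed sequence of moves to points in a fixed compact subset of $\mathcal T$. The trajectories stay in a compact subset of $\mathcal T$. In the classwise case, the sequence is already a schedule from $A$. In the confidence case, we simulate each move using Lemma 4.2.

Either way, we obtain a schedule from $A$ of bounded length with the same endpoints. At each time, its positions are obtained from positions on the original trajectories by one common shift $B_{i,\beta}$. Here $i\in\{1,2\}$ and $\beta$ is bounded, and $\beta=0$ in the classwise case. These shifts act on the closed triangle by smooth bijections with smooth inverses. None of the bounds depends on $k$ or on the learner.

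A *pattern* $S$ of size $|S|=n$ is a sequence $x_1<x_1'<\dots<x_n<x_n'$. The target of each $x_j$ is $T$, and the target of each $x'_j$ is $T'$. A continuous map $[0,1]\to\mathcal T$ *fits* $S$ if it is within $r$ of the target at every point of $S$. If $\pi f$ fits $S$ for some $f\in\mathcal C$, then $f$ swings $|S|$ times, so $|S|\le N$.

**Corollary 5.2.** *If a map fits a pattern of size $n$, then there is a pattern $S'$ of size $4n$ on which it takes values in $Q$, and one of the four sequences sends all these values to within $r'$ of their targets.*

*Proof.* Apply Lemma 5.1 on each interval $[x_j,x'_j]$. At least $n/4$ intervals use the same sequence, and each of them supplies 16 pairs. ∎

### 5.2 Unregularized Families

*Proof of Theorem 2.5, part 1.* Let $n$ be the largest size of a pattern fitted by $\pi f$ for some $f\in\mathcal C$. The hypotheses give $1\le n\le N$. Apply Corollary 5.2 to this $f$ with $r'=r/2$, and let $\mu$ be uniform on the $8n$ points of $S'$.

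Implement the moves, starting from $f$, and call the result $p$. By Lemma 4.1, $V(p)\le\Lambda\varepsilon$ for an absolute constant $\Lambda$.

Suppose $\Lambda\varepsilon<r^2/64$. Then some $g\in\mathcal C$ has $\mathbb E_\mu\mathrm{KL}(p\|g)<r^2/64$. At any point where $|\pi g-\pi p|>r/2$, Pinsker's inequality gives $\mathrm{KL}(p\|g)>r^2/8$. So there are fewer than $n$ such points. After deleting the pairs that contain them, $\pi g$ fits a pattern of size greater than $3n$. This contradicts the choice of $n$. Hence $\varepsilon\ge r^2/(64\Lambda)$. ∎

### 5.3 Arbitrary Regularizers

A penalized learner may refuse to follow the fold. We show that it can afford to refuse only if it is miscalibrated. We choose a predictor that optimally trades its penalty against the logarithm of its number of swings. We then show that quadrupling its swings costs only $O(\varepsilon)$.

*Proof of Theorem 2.5, part 2.* We may assume $\inf\Omega=0$.

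**Step 0: fixed objects.** For a target $Z\in\{T,T'\}$, define
$$U_Z(v)=\mathrm{KL}\big((Z_1,Z_2,\tfrac14)\,\big\|\,(v_1,v_2,1-v_1-v_2)\big).$$
Choose $u>0$ such that $\{U_Z\le2u\}$ lies within $r$ of $Z$, for both targets. Choose $r'>0$ such that the closed $r'$-disc about $Z$ lies in $\{U_Z\le u\}$. Fix the four sequences given by Lemma 5.1 for this $r'$. Define
$$P_Z=\big(\min\{(U_Z-u)_+,\,u\}\big)^2 .$$
The function $\sqrt{P_Z}$ is Lipschitz. Also $P_Z$ is bounded, and it has a Lipschitz gradient on $\{U_Z<2u\}$. So for all $v,v'\in\mathcal T$,
$$P_Z(v')\le2P_Z(v)+O(|v'-v|^2),\tag{4}$$
and, when $U_Z(v)\le3u/2$,
$$P_Z(v')\le P_Z(v)+\langle\nabla P_Z(v),v'-v\rangle+O(|v'-v|^2).\tag{5}$$

On $\{U_Z\le2u\}$, the class-$i$ flow of $\eta_*$ satisfies
$$\tfrac{d}{dt}U_Z=-(v_i-Z_i)^2.\tag{6}$$
Let $\Phi$ run the class-1 flow and then the class-2 flow of $\eta_*$, each for unit time. On $\{U_Z\le2u\}$, it strictly decreases $U_Z$ except at $Z$. By compactness, its iterates converge to $Z$ uniformly on that set.

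The four sequences fix $Z$ at all times, so they keep some neighborhood of $Z$ inside $\{U_Z\le u\}$. Fix $q$ such that $\Phi^q$ maps $\{U_Z\le2u\}$ into this neighborhood, for both targets. Then:

> (★) Start in $\{U_Z\le2u\}$, and apply $\Phi^q$ followed by any of the four sequences. Along the way, $P_Z$ never exceeds its initial value.

We will implement these moves for starting points in the compact set $\Phi^{-q}(Q)\cup\{U_T\le2u\}\cup\{U_{T'}\le2u\}$. All $O(\cdot)$ constants below depend only on the objects fixed so far, so they are absolute. Let $\rho>0$ be small enough relative to them. Put
$$c_0=\rho u^2/32,\qquad\gamma=c_0/\ln(4N).$$
We take the constant $c$ of the theorem to be at most $c_0$.

**Step 1: choosing a predictor.** For a pattern $S$, let $P_S(g)$ be the average of $P_Z(\pi g(x))$ over $x\in S$, where $Z$ is the target of $x$. For $g\in\mathcal C$ and $1\le|S|\le4N$, define
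$$\Psi(S,g)=\Omega(g)+\rho P_S(g)-\gamma\ln|S| .$$
Let $\xi>0$ be small, let $(S,f)$ minimize $\Psi$ up to $\xi$, and put $n=|S|$. For every $g\in\mathcal C$ and every pattern $S'$ with $1\le|S'|\le4N$,
$$\Omega(g)+\rho P_{S'}(g)\ge\Omega(f)+\rho P_S(f)+\gamma\ln(|S'|/n)-\xi.\tag{7}$$

The predictor $f^0$ shows that $\inf\Psi\le c_0$. Hence $\rho P_S(f)\le2c_0+\xi$.

Let $P^{(j)}$ be the average of $P_Z(\pi f)$ over the $j$-th pair of $S$. If $n\ge2$, deleting this pair changes $\Psi$ by at most $\big(\gamma-\rho(P^{(j)}-P_S(f))\big)/(n-1)$. The change must be at least $-\xi$. So for small $\xi$,
$$\rho P^{(j)}\le\rho P_S(f)+\gamma+4N\xi\le4c_0 .$$
This also holds if $n=1$. Thus every point of $S$ has $P_Z\le u^2/4$, and therefore $U_Z\le3u/2$. In particular, $\pi f$ fits $S$ and $n\le N$.

**Step 2: $\rho P_S(f)=O(\varepsilon+\sqrt\xi)$.** We construct labels for which a shift of $f$ is essentially the only minimizer, and then use the learner's guarantee.

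Fix $i\in\{1,2\}$. Let the shift $B=B_{i,\beta}$ and the multiple $a$ of a test in $A$ implement the class-$i$ flow of $\eta_*$ near the targets. In the classwise case $B$ is the identity. Put $\tilde f=B\circ f$ and $\tilde P_Z=P_Z\circ B^{-1}$. Since $B$ preserves $\mathcal C$ and $\Omega$, inequality (7) holds for $\tilde f$ and $\tilde P$. Since $B^{-1}$ is smooth, (5) holds for $\tilde P_Z$ at the points $\pi\tilde f(x)$, $x\in S$.

For $x\in S$, let $b(x)\in\mathbb R^k$ be the vector $\rho\nabla\tilde P_Z(\pi\tilde f(x))$, padded with zeros. Put
$$\lambda_j=1-b_j+\langle b,\tilde f\rangle,\qquad p_j=\lambda_j\tilde f_j .$$
For small $\rho$ we have $\lambda_j\ge1/2$, and $p(x)$ is a probability vector. Let $\mathcal D$ have uniform inputs on $S$ and ground truth $p$. By (1), every $g\in\mathcal C$ satisfies
$$\mathcal L_{\mathcal D}(g)-\mathcal L_{\mathcal D}(\tilde f)\ge\tfrac12\mathbb E\,\mathrm{KL}(\tilde f\|g)+\mathbb E\langle b,g-\tilde f\rangle .$$
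By (7) with $S'=S$, together with (5) and Pinsker's inequality,
$$\Omega(g)-\Omega(\tilde f)\ge-\mathbb E\langle b,g-\tilde f\rangle-O(\rho)\,\mathbb E\,\mathrm{KL}(\tilde f\|g)-\xi .$$
Add these inequalities. For small $\rho$, every $\xi$-optimal $g$ has $\mathbb E\,\mathrm{KL}(\tilde f\|g)\le8\xi$, so $\mathbb E\|g-\tilde f\|_1=O(\sqrt\xi)$. The correlation with a test is Lipschitz in this distance. Hence $\mathsf{corr}_{\mathcal D}(\tilde f;a)\le O(\varepsilon+\sqrt\xi)$.

On the other hand, with $a$ evaluated at $\tilde f$,
$$\mathsf{corr}_{\mathcal D}(\tilde f;a)=-\mathbb E\sum_jb_j\,\tilde f_j\big(a_j-\langle\tilde f,a\rangle\big).$$
This is $-\rho$ times the derivative of $\tilde P_S$ along the flow of $a$. Equivalently, it is $-\rho$ times the derivative of $P_S$ at $f$ along the class-$i$ flow of $\eta_*$. By (6), it equals
$$2\rho\,\mathbb E\big[(U_Z(\pi f)-u)_+\,(f_i-Z_i)^2\big].$$
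Sum over $i=1,2$. Wherever $U_Z>u$, we have $|\pi f-Z|\ge r'$ and $(U_Z-u)_+\ge P_Z/u$. This proves Step 2.

**Step 3: folding.** The map $\Phi^q\circ\pi f$ fits $S$. Corollary 5.2 gives a pattern $S'$ of size $4n\le4N$ and one of the four sequences. Let $\mu$ be the equal mixture of the uniform distributions on $S$ and on $S'$. Starting from $p_0=f$, let $p_t$ implement $\Phi^q$ followed by that sequence. Its length $t_*$ is $O(1)$.

We verify (2). At time $t$, we have $p_t=B\circ h$ on $S$, where $B$ is a bounded shift and $h$ lies on the original trajectory. By (★), $P_S(h)\le P_S(f)$. For $g\in\mathcal C$, inequality (4) and Pinsker's inequality give
$$P_S(B^{-1}\circ g)\le2P_S(f)+O(1)\,\mathbb E_\mu\mathrm{KL}(p_t\|g).$$
Apply (7) to the pattern $S$ and the predictor $B^{-1}\circ g$, which has the same penalty as $g$. For small $\rho$, we obtain
$$\Omega(g)+\tfrac12\mathbb E_\mu\mathrm{KL}(p_t\|g)\ge\omega,\qquad\text{where }\omega=\Omega(f)-\rho P_S(f)-\xi .$$
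Since $V(p_0)\le\Omega(f)$, Lemma 4.1 and Step 2 yield
$$V(p_{t_*})\le\Omega(f)+O(\varepsilon+\sqrt\xi).\tag{8}$$

Finally, $P_{S'}(p_{t_*})=0$. By (4), every $g$ therefore satisfies $\rho P_{S'}(g)\le\mathbb E_\mu\mathrm{KL}(p_{t_*}\|g)$ when $\rho$ is small. So (7) gives
$$V(p_{t_*})\ge\Omega(f)+\gamma\ln4-\xi .$$
Compare this with (8) and let $\xi\to0$. We get $\gamma=O(\varepsilon)$, which is the required bound. ∎

## 6 Conclusion

Closure under post-processing was introduced as a sufficient condition for loss minimization to yield calibration. For unregularized families it is also necessary. With two classes it is cheap to satisfy. With three or more it forces the family to fold curves, and no fixed continuous architecture can keep folding. Regularization removes this obstruction, but only at a rate governed by depth.

**Limitations.** Our lower bounds concern the worst distribution, near-global minimizers of the population objective, and inputs that vary along a path. They do not say that networks are miscalibrated on natural data, and they do not cover training that stops far from a global minimum. The constant in Theorem 2.5 comes from compactness and may be small. The dependence on the parameters in Theorem 2.7 is not explicit. For regularized learners we determine the optimal rate, but we do not characterize all penalties that attain it.

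## A Additional Related Works

**Calibration from training.** Futami and Nitanda (2025) bound the binary smooth calibration error of boosting and of two-layer networks under margin assumptions. Fujisawa and Futami (2025) study binary $L_2$-regularized risk minimization, starting from a closure assumption. Błasiok et al. (2024) complement their upper bound on the number of unlucky sizes with a lower bound for juntas. We know of no earlier lower bound that covers all architectures or all regularizers.

**Isotonic regression and multi-class calibration.** Projections onto isotonic cones are classical examples of calibrated minimizers (Brunk, 1961). Dykstra (1970) characterized these projections as operators, which is a precursor of the convex binary case of Claim 2.1. Berta et al. (2024) extend isotonic regression to several classes by adaptive binning. Binned predictors are discontinuous, so they avoid Theorem 2.5. Gopalan et al. (2024) compare the cost of auditing different multi-class notions for a given predictor.

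**Sources of the techniques.** Bounding the distance to a set along a flow by Grönwall's inequality is the method behind the invariance theorem of Bony (1969) and Brezis (1970). Section 3 and Lemma 4.1 adapt it, with calibration playing the role of tangency. Bony also showed that tangent vector fields generate further tangent fields, which is the principle behind Theorem 2.7. Lemma 5.1 is inspired by Smale's (1967) horseshoe. Li et al. (2023) use the contrast between flows in one and in two dimensions for approximation. Counting oscillations to separate depths follows Telgarsky (2016).

## B Tight Examples

The first construction uses the structural risk minimization argument of Błasiok et al. (2023). Used directly, that argument spends depth $O(1/\varepsilon^2)$. We pack $1/\varepsilon$ updates into each constant-depth block.

**Proposition B.1.** *Fix $k$ and a base family of ReLU networks of one architecture. Assume that their logits are uniformly bounded and that the zero network is among them. For every $\varepsilon$ with $1/\varepsilon\in\mathbb N$, there is a learner with these properties.*

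1. *Its predictors are ReLU networks of depth $O(1/\varepsilon)$ and width $\mathrm{poly}(1/\varepsilon)$, followed by a softmax. The base networks have penalty zero.*
2. *On every distribution, every $\varepsilon^2$-optimal predictor has correlation $O(\varepsilon)$ with every canonical test.*
3. *If the base networks are uniformly Lipschitz on $[0,1]$, then $\ln N=O(1/\varepsilon)$.*

*Proof.* For a canonical test $a$, define a step on logits by $S_a(z)=z+\varepsilon\,a(\mathrm{softmax}(z))$. In the sup norm, it is $(1+2\varepsilon)$-Lipschitz. So a composition of at most $1/\varepsilon$ steps is $e^2$-Lipschitz, and it moves each point by at most 1.

Interpolate such a composition linearly on the standard triangulation of the grid $\varepsilon^2\mathbb Z^k$. The interpolant is within $e^2\varepsilon^2$ of the composition. It is $ke^2$-Lipschitz, and it also moves each point by at most 1.

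Take a word of $n\le(\ln k+2)/\varepsilon^2$ steps. Cut it into consecutive blocks of $1/\varepsilon$ steps, with the last block possibly shorter. Apply the interpolants of the blocks, in order, to the logits of a base network. Let $\mathcal C$ consist of the resulting predictors. Let $\Omega(f)$ be $\varepsilon^2$ times the smallest length of a word that produces $f$.

There are $O(1/\varepsilon)$ blocks, so all logits stay in a box of radius $O(1/\varepsilon)$. On this box, each interpolant is a linear combination of $\mathrm{poly}(1/\varepsilon)$ translated and rescaled copies of one hat function. Every continuous piecewise linear function with finitely many pieces is computed by a ReLU network (Arora et al., 2018). So the hat function needs only constant size, which proves part 1. Under the hypothesis of part 3, the predictors are $e^{O(1/\varepsilon)}$-Lipschitz, which proves that part.

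For part 2, let $f$ be $\varepsilon^2$-optimal, with logits $z$. Comparison with the zero network gives $\Omega(f)\le\ln k+\varepsilon^2$. So a shortest word for $f$ has room for one more step $S_a$. Appending it changes the logits to $z+\varepsilon a(f)+O(\varepsilon^2)$, whether or not it opens a new block. The loss changes by $-\varepsilon\,\mathsf{corr}(f;a)+O(\varepsilon^2)$, and the penalty rises by at most $\varepsilon^2$. Hence $\mathsf{corr}(f;a)\le O(\varepsilon)$, and the same holds for $-a$. ∎

**Proposition B.2.** *Let $k=2$ and $\Omega=0$. Let $\mathcal C_n$ consist of the predictors $\sigma(\chi(\langle\theta,x\rangle))$, where $\chi$ is continuous, bounded, nondecreasing and piecewise linear with at most $2n$ breakpoints. These are networks with one hidden layer of $2n$ ReLUs. Under the cross-entropy loss, on every distribution, every $1/n$-optimal $f$ has $\mathsf{smCE}_{\mathcal D}(f)=O(1/\sqrt n)$.*

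*Proof.* Let $\theta$ be the direction used by $f$, and let $g$ be the isotonic regression of $y$ on $\langle\theta,x\rangle$. It is perfectly calibrated, and it minimizes cross-entropy among nondecreasing functions of $\langle\theta,x\rangle$ (Barlow et al., 1972).

Round each value $v$ of $g$ to the midpoint $\bar v$ of its bin, using $n$ equal bins. Since $g$ is calibrated, the loss rises by at most
$$\max_v\mathrm{KL}(v\|\bar v)\le\max_v\frac{(v-\bar v)^2}{\bar v(1-\bar v)}\le\frac1n .$$
On the finite support, the rounded predictor agrees with a member of $\mathcal C_n$. So $\mathcal L_{\mathcal D}(f)\le\mathcal L_{\mathcal D}(g)+2/n$.

For $\eta\in H$ and $0<h\le1$, adding $h\eta(f)$ to the logit of $f$ preserves monotonicity. It changes the loss by at most $-h\,\mathbb E[(y-f)\eta(f)]+h^2/8$, and this change must be at least $-2/n$. Taking $h=1/\sqrt n$ completes the proof. ∎
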